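# Perfect Models and Domain Sizes for Probabilistic Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference algorithms for conditional independence (CI) statements test one consequence at a time. This decides disjunctions of CI statements exactly when perfect models exist. They exist for arbitrary finite domains but not for binary ones. We ask for which fixed domain sizes they exist. We will prove that the least $k\ge 2$ for which $n$ variables with $k$ values have perfect models is
$$2^{2^{2^{2^{\,n+O(\log n)}}}}.$$
As $k$ grows further, perfect models disappear and reappear $2^{2^{n+O(\log n)}}$ times. Eventually they stay, but no computable function of $n$ bounds the size at which this happens.

## 1 Introduction

An expert who describes a probabilistic system may assert that the CI statements in a set $\mathcal C$ hold and that those in a set $\mathcal D$ fail. These assertions are inconsistent precisely when $\mathcal C$ implies the disjunction of $\mathcal D$. Niepert [1] proved that this is decidable once the domain sizes are fixed. For his falsification and validation algorithms he passed to arbitrary finite domains. There, every $\mathcal C$ has a *perfect model*, a measure that satisfies its consequences and nothing else (Geiger and Pearl [2], following Fagin [3]), so the members of $\mathcal D$ can be tested separately. The first setting offers decidability and the second offers perfect models. Which domain sizes offer both?

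The closest earlier result is that binary measures lack perfect models (see Niepert et al. [4]). For functional dependencies over bounded domains, related existence questions are studied under the name of Armstrong codes (Chee et al. [5]). The CI implication problem is co-NEXPTIME-hard for bounded domains (Makowski [6]) and undecidable for arbitrary finite domains (Li [7], Kühne and Yashfe [8]). Undecidability shows that some counter-models need uncomputably large domains. It does not locate the first size with perfect models, since a lower bound on that size must exclude *every* smaller one.

In this paper, we will show that the first such size is quadruply exponential in the number $n$ of variables, and we will determine the top exponent up to an additive $O(\log n)$. We will count the alternations between existence and non-existence with the same precision. The upper bounds are short pigeonhole arguments. For the lower bounds we need, for each $k$ in the range, CI statements that force a domain size close to $k$. We obtain them by showing that $n$ variables can evaluate an arbitrary word of length $2^{n-O(\log n)}$ in a few linear maps, with little overhead in domain size. The representation of individual linear maps is adapted from Herrmann [9] and Li [7].

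## 2 Preliminaries

Let $S=\{s_1,\dots,s_n\}$ be a set of random variables with finite domains. In a CI statement $I(A,B|C)$, the sets $A,B,C\subseteq S$ are pairwise disjoint. The *structure* $\mathcal I(P)$ of a measure $P$ is the set of CI statements it satisfies. Logarithms are binary, and we put $\exp_1(t)=2^t$ and $\exp_{i+1}(t)=2^{\exp_i(t)}$.

**Definition 2.1.** For $\mathbf k=(k_1,\dots,k_n)$, let $\mathcal P_{\mathbf k}$ be the class of measures with $|dom(s_i)|=k_i$, where zero probabilities are allowed. Let $\mathcal S_{\mathbf k}$ be the set of their structures. We write $\mathcal C\models_{\mathbf k}\mathcal D$ if each $P\in\mathcal P_{\mathbf k}$ that satisfies all of $\mathcal C$ satisfies some member of $\mathcal D$. We write $k$ for $(k,\dots,k)$.

**Definition 2.2.** A measure $P\in\mathcal P_{\mathbf k}$ is a *perfect model* of $\mathcal C$ if $\mathcal I(P)=\{c\mid \mathcal C\models_{\mathbf k}c\}$. We call $\mathbf k$ *perfect* if every $\mathcal C$ has a perfect model in $\mathcal P_{\mathbf k}$.

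The following equivalence is standard (Fagin [3]).

**Lemma 2.3.** *The following are equivalent.*

1. *$\mathbf k$ is perfect.*
2. *Whenever $\mathcal C\models_{\mathbf k}\mathcal D$, there is a $d\in\mathcal D$ with $\mathcal C\models_{\mathbf k}d$.*
3. *$\mathcal S_{\mathbf k}$ is closed under intersection.*

*Proof.* To get (2) from (1), take a $d\in\mathcal D$ satisfied by the perfect model. To get (3) from (2), let $\mathcal C=\mathcal I(P)\cap\mathcal I(P')$ and let $\mathcal D$ be its complement. No member of $\mathcal D$ is implied, so some measure satisfies $\mathcal C$ and violates all of $\mathcal D$. To get (1) from (3), intersect all structures in $\mathcal S_{\mathbf k}$ that contain $\mathcal C$. There is at least one, as constant variables satisfy every statement. □

**Example 2.4.** If $c$ is binary, then $I(a,b|\emptyset)$ and $I(a,b|c)$ imply that $I(a,c|\emptyset)$ or $I(b,c|\emptyset)$ holds (weak transitivity; see Pearl [10]). Neither is implied by itself. Hence $k=2$ is not perfect for $n\geq 3$.

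## 3 On the Existence of Perfect Models for Fixed Domains

Let $\kappa(n)$ be the least perfect $k\ge2$ for $n$ variables. Let $\nu(n)$ be the number of $k\geq2$ such that exactly one of $k$ and $k+1$ is perfect. We can now state the main result.

**Theorem 3.1.** *For all sufficiently large $n$, the following hold.*

1. $\exp_4(n-10\log n)<\kappa(n)\le\exp_4(n+2\log n)$.
2. *If $2\le\min_i k_i\le\exp_4(n-10\log n)$, then there are a set $\mathcal C$ and two statements $d,d'$ with $\mathcal C\models_{\mathbf k}\{d,d'\}$, but $\mathcal C\not\models_{\mathbf k}d$ and $\mathcal C\not\models_{\mathbf k}d'$.*
3. $\exp_2(n-10\log n)\le\nu(n)\le\exp_2(n+2\log n)$.

By part (2), a single domain below the bound rules out perfect models, however large the others are.

We first prove the upper bounds. The argument combines the direct product of Geiger and Pearl [2] with a pigeonhole step like that in the gap theorem of complexity theory (Borodin [11]).

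**Proposition 3.2.** *Let $N=2^{\binom n2 2^{n-2}}$. For every $k\ge2$, one of the sizes $k,k^2,k^4,\dots,k^{2^{N-1}}$ is perfect. Moreover, $\nu(n)\le N$, and all sufficiently large sizes are perfect.*

*Proof.* By the chain rule for mutual information, a structure is determined by its elementary statements $I(a,b|C)$. So there are at most $N$ structures.

Given $P,P'\in\mathcal P_k$, sample from them independently and let each variable be the pair of its two values. Conditional mutual information is additive, so the resulting measure in $\mathcal P_{k^2}$ has structure $\mathcal I(P)\cap\mathcal I(P')$. Hence $k$ is perfect if $\mathcal S_k=\mathcal S_{k^2}$.

The chain $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$ of non-empty sets has fewer than $N$ strict inclusions, and perfectness of $k$ depends only on $\mathcal S_k$. All three claims follow. □

Taking $k=2$ gives $\kappa(n)\le 2^{2^N}$. Since $N\le\exp_2(n+2\log n)$, both upper bounds in Theorem 3.1 hold.

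## 4 Disjunctions That Do Not Split

We will build two identical blocks of variables, each of which may be constant. When a designated statement of a block fails, the block must store more than $\sqrt k$ values in a common variable $z$. What the two blocks store is independent. Thus a variable $z$ with $k$ values cannot serve both. The difficulty is to ensure that $k$ values per variable suffice for one block.

### 4.1 Functional Dependencies

For $y\notin B$, we write $B\to y$ if $y$ is almost surely a function of $B$. A *constraint* is a CI statement or such a functional dependency. The next lemma removes the dependencies at the cost of one variable per right-hand side. It is a version of the double Markov argument used by Li [7] and Makowski [6].

**Lemma 4.1.** *Let $\Sigma$ be a set of constraints over $S_0$ whose dependencies have their right-hand sides in $F\subseteq S_0$. There is a set $\mathcal C$ of CI statements over $S_0\cup\{\bar y\mid y\in F\}$ with the following properties.*

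1. *Every model of $\Sigma$ becomes a model of $\mathcal C$ on setting $\bar y=y$.*
2. *Every model of $\mathcal C$ yields a model of $\Sigma$, with the same structure on $S_0$, on replacing each $y\in F$ by a suitable function of $y$.*

*Proof.* Keep the CI statements of $\Sigma$ and replace each $B\to y$ by $I(y,\bar y|B)$. For each $y\in F$, add $I(y,R|\bar y)$ and $I(\bar y,R|y)$, where $R$ consists of all variables other than $y,\bar y$. Then (1) is clear.

For (2), let the random variable $\hat y$ be the conditional law of $R$ given $(y,\bar y)$. By the added statements, it is a function of $y$ and also a function of $\bar y$. Furthermore, $(y,\bar y)$ is independent of $R$ given $\hat y$. Hence the entropies satisfy
$$H(B,T)=H(\hat y,T)+H(B\mid\hat y)\qquad(\emptyset\ne B\subseteq\{y,\bar y\},\ T\subseteq R).$$
Replace both $y$ and $\bar y$ by $\hat y$. By this identity, a conditional mutual information can change only if $y$ and $\bar y$ lie on its two opposite sides. In that case it decreases by the mutual information of $y$ and $\bar y$ given $\hat y$. So $\mathcal C$ still holds and the structure on $S_0$ is unchanged.

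After doing this for each $y\in F$ in turn, we have $y=\bar y$ throughout. Now $I(y,\bar y|B)$ means $B\to y$. □

### 4.2 Short Words That Force a Large Dimension

**Definition 4.2.** An *operator system* is a finite vector space $V$ over $\mathbb F_2$ with linear maps $x,p,g,h,q:V\to V$ such that
$$px=x^4p,\qquad pg=gp^2,\qquad gh=hg^2,\qquad h=qp.\tag{1}$$

The first three relations are of the type studied by Baumslag and Solitar [12], a familiar means of compressing large powers. We need the forced dimension to be attained within a factor smaller than two.

**Lemma 4.3.** *Let $J\ge1$ have $r$ binary digits, and let $j\in\{J,2^J\}$. There is a word $w$ of length at most $2r+1$ in $x,p,g,h$ with the following properties.*

1. *If an operator system has a vector $v$ with $x^2v=0$ and $wv\ne0$, then $\dim V>4^j$.*
2. *Some operator system with $\dim V\le\frac43\,4^j+2(j+1)^2$ has such a vector.*

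*Proof.* Write $J=\sum_{i<r}\beta_i2^i$. From (1) we get $pg^i=g^ip^{2^i}$ and $gh^i=h^ig^{2^i}$. If $j=J$, take the word
$$w=(gp^{\beta_{r-1}})\cdots(gp^{\beta_0})\,x,$$
which evaluates to $g^rp^jx$. If $j=2^J$, take
$$w=(hg^{\beta_{r-1}})\cdots(hg^{\beta_0})\,x,$$
which evaluates to $h^rg^Jx=h^{r-1}qpg^Jx=h^{r-1}qg^Jp^jx$.

In both cases, $wv\neq0$ implies $p^jxv\ne0$. Since $p^jx=x^{4^j}p^j$, the vector $u=p^jv$ satisfies
$$x^{4^j}u\ne0,\qquad x^{2\cdot4^j}u=p^jx^2v=0.$$
Therefore $u,xu,\dots,x^{4^j}u$ are linearly independent. This proves the first claim.

For the second claim we define the maps on a basis. A symbol with an index out of range denotes $0$, and all unspecified images are $0$. Start with basis vectors $e_{b,a}$ for $0\le b\le j$ and $0\le a\le4^b$, and put
$$xe_{b,a}=e_{b,a+1},\qquad pe_{b,a}=e_{b+1,4a}.$$
Let $f_{0,b}=e_{b,4^b}$, and add basis vectors $f_{i,b}$ for $1\le i\le J$ and $0\le b\le j$. For all $i\geq0$, put
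$$pf_{i,b}=f_{i,b+2^i},\qquad gf_{i,b}=f_{i+1,b}.$$
If $j=J$, set $h=q=0$. If $j=2^J$, let $f'_{0,i}=f_{i,0}$, and add basis vectors $f'_{l,i}$ for $1\le l\le r$ and $0\le i\le J$. Let $p$ fix these new vectors, and for all $l\ge0$ put
$$gf'_{l,i}=f'_{l,i+2^l},\qquad hf'_{l,i}=f'_{l+1,i}.$$
The definitions agree on vectors that have several names. We check the relations.

- Both $px$ and $x^4p$ send $e_{b,a}$ to $e_{b+1,4a+4}$ and vanish on the other basis vectors.
- Both $pg$ and $gp^2$ send $f_{i,b}$ to $f_{i+1,b+2^{i+1}}$. They vanish on $e_{b,a}$ for $a<4^b$, and they agree with $g$ on $f'_{l,i}$ for $l\ge1$.
- For $j=2^J$, both $gh$ and $hg^2$ send $f'_{l,i}$ to $f'_{l+1,i+2^{l+1}}$ and vanish on the other basis vectors.
- For $j=2^J$, the non-zero images of basis vectors under $p$ are distinct basis vectors. Also, $p$ annihilates no $f'_{l,i}$, because $2^i\le j$. Thus $\ker p\subseteq\ker h$, and a map $q$ with $h=qp$ exists.

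For $v=e_{0,0}$ we have $x^2v=0$, and $wv$ equals $f_{r,J}$ or $f'_{r,J}$, respectively. Since $r\le J\le j$, this vector is non-zero, and
$$\dim V\le\sum_{b\le j}(4^b+1)+2j(j+1)\le\tfrac43\,4^j+2(j+1)^2.\qquad\square$$

### 4.3 Representing Linear Maps

Three variables form a *triangle* if they are pairwise independent and each is a function of the other two. We use the following result.

**Proposition 4.4** (Li [7, Propositions 5 and 6]). *Let $X_0,X_1,X_2$ be mutually independent. Suppose that $(X_s,X_t,X_{st})$ and $(X_{st},X_u,X_{012})$ are triangles whenever $\{s,t,u\}=\{0,1,2\}$, where $X_{st}=X_{ts}$. Then, after relabeling values, $X_0,X_1,X_2$ are uniform on a finite abelian group, $X_{st}=X_s+X_t$, and $X_{012}=X_0+X_1+X_2$.*

Let $\Phi$ be the set of the twelve names $x,x^2,x^4,p,p^2,g,g^2,h,q,px,pg,gh$. The *standard variables* of an operator system are independent uniform $X_0,X_1,X_2\in V$, their four sums, and, for $\phi\in\Phi$ and $s\ne t$,
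$$U^\phi_{st}=X_s+\phi X_t,\qquad \dot U^\phi=X_{02}+\phi X_1,\qquad \ddot U^\phi=X_0+\phi X_{12}.$$
Let $F_0$ be this fixed set of variable names.

**Lemma 4.5.** *There is a set $\Sigma_0$ of constraints over $F_0$ that is satisfied by the standard variables of every operator system. Conversely, in every model of $\Sigma_0$, the variables $X_s$ and $U^\phi_{st}$ are, up to relabeling, those of an operator system.*

*Proof.* Call $Y$ and $Y'$ *equivalent given $Z$* if $YZ\to Y'$ and $Y'Z\to Y$. We list the constraints together with their consequences. Each holds for standard variables by inspection.

First, impose the hypotheses of Proposition 4.4 and $X_{01}X_{02}\to X_{12}$. Comparing the outcomes $(0,0,0)$ and $(-a,a,a)$ of $(X_0,X_1,X_2)$ gives $2a=0$. So the group is a vector space $V$ over $\mathbb F_2$.

Second, fix $\phi\in\Phi$ and omit the superscript. Impose
$$X_sX_t\to U_{st},\qquad X_{02}X_1\to\dot U,\qquad X_0X_{12}\to\ddot U,$$
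and require $U_{01},\dot U,\ddot U$ to be equivalent given $X_2$. Write $U_{01}=\theta(X_0,X_1)$ and $\dot U=\dot\theta(X_0+X_2,X_1)$. For every $c\in V$,
$$\theta(a,b)=\theta(a',b')\iff\dot\theta(a+c,b)=\dot\theta(a'+c,b').$$
Taking $c=0$ shows that $\theta$ and $\dot\theta$ induce the same partition of $V^2$. The other values of $c$ show that this partition is invariant under translations of the first coordinate. The variable $\ddot U$ gives invariance in the second coordinate. Hence the classes are the cosets of a subspace.

Impose also $U_{01}X_1\to X_0$ and $I(U_{01},X_1|\emptyset)$. The subspace then projects bijectively onto the second coordinate, so it is $\{(\phi b,b)\mid b\in V\}$ for a linear map, which we also call $\phi$. Thus $U_{01}$ is a relabeling of $X_0+\phi X_1$.

Third, for all distinct $s,t,u$, require that $U_{st},U_{su}$ be equivalent given $X_{tu}$, and likewise $U_{ts},U_{us}$. Conditioning on $X_{tu}=0$, that is, on $X_t=X_u$, shows that each such pair induces the same partition of $V^2$. These pairs connect all six variables $U_{st}$, so all six represent the same map.

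Finally, the constraint $U^\phi_{01}U^\psi_{12}\to U^\chi_{02}$ forces $\chi=\phi\psi$, as we see by comparing the outcomes $(\phi\psi c,\psi c,c)$ and $(0,0,0)$. We impose it for the products that define the composite names in $\Phi$ and for the relations (1). □

### 4.4 Representing Long Words

One new variable per letter would allow only words of length $O(n)$. We will instead use one conditioning set per letter. The sets come from a tagged Gray code, in the spirit of snake-in-the-box codes (Kautz [13]).

**Lemma 4.6.** *For $m\ge2$, some set $A$ with $|A|\le m+8\log m+6$ has non-empty, pairwise incomparable subsets $K_1,\dots,K_{2^m}$ such that $K_l\subseteq K_i\cup K_{i+1}$ only if $l\in\{i,i+1\}$.*

*Proof.* Read indices modulo $2^m$. Let $G_1,\dots,G_{2^m}$ be a Hamiltonian cycle in the cube of subsets of $\{1,\dots,m\}$. Label its $i$-th edge with the element in which $G_i$ and $G_{i+1}$ differ, and with the number $|G_i\cup G_{i+1}|$. There are at most $m^2$ labels.

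Take two new disjoint sets $R_0,R_1$ of size $2\lceil2\log m\rceil$. In each, encode the labels by distinct subsets of equal size. Let $\tau_i\subseteq R_{i\bmod2}$ encode the label of edge $i$. With two more elements $\pi_0,\pi_1$, put
$$K_i=G_i\cup\tau_{i-1}\cup\tau_i\cup\{\pi_{i\bmod2}\}.$$

Suppose that $K_l\subseteq K_i\cup K_{i+1}$, and let $e\in\{l-1,l\}$ have the parity of $i$. Then $\tau_e\subseteq\tau_i$, so edges $e$ and $i$ have the same label. The set $G_e\cup G_{e+1}$ consists of $G_l$ and the changed element. It is therefore contained in $G_i\cup G_{i+1}$, and it has the same size. An edge of the cube is determined by its upper end and its direction. Hence $e=i$ and $l\in\{i,i+1\}$.

If $K_l\subseteq K_i$, the elements $\pi_0,\pi_1$ also exclude $l=i+1$. □

We treat the elements of $A$ as additional random variables.

**Proposition 4.7.** *Let $j\geq5$ and $w$ be as in Lemma 4.3, and let $w$ have length $L\le2^m$. There are a set $\Sigma_w$ of constraints and a CI statement $d$ over $F_0\cup A$ with the following properties.*

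1. *All dependencies in $\Sigma_w$ have their right-hand sides in $F_0$, and $\Sigma_w$ holds whenever the variables in $F_0$ are constant.*
2. *In every model of $\Sigma_w$ that violates $d$, the variable $X_0$ takes at least $2^{4^j}$ values.*
3. *In some such model, every variable takes at most $2^{5\cdot4^j}$ values, and $X_0$ is uniform on $\mathbb F_2^\beta$ with $4^j<\beta\le\frac32\,4^j$.*

*Proof.* Write $w=\phi_L\cdots\phi_1$, and read the subscripts of $X_i$ and $U_{st}$ modulo $3$. Let $\Sigma_w$ consist of $\Sigma_0$ and
$$K_i\to U^{\phi_i}_{i,i-1}\qquad(1\le i\le L),\tag{2}$$
$$I(X_i,\,K_i\setminus K_{i+1}\mid K_{i+1})\qquad(1\le i<L),\tag{3}$$
$$I(X_0,X_2|K_1),\qquad K_1X_2\to U^{x^2}_{20}.\tag{4}$$
Let $d=I(X_{L-1},X_L|K_L)$. The first claim is clear.

For the second claim, take the operator system given by Lemma 4.5. Let $D(X|K)$ be the span of all differences between two values of $X$ that occur, with positive probability, together with the same value of $K$.

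By (4), given a value of $K_1$, the support of $(X_0,X_2)$ is a product set on which $X_2$ determines $X_2+x^2X_0$. Hence $D(X_0|K_1)\subseteq\ker x^2$. By (2) and (3), respectively,
$$D(X_i|K_i)\subseteq\phi_iD(X_{i-1}|K_i),$$
$$D(X_i|K_{i+1})=D(X_i|K_i\cup K_{i+1})\subseteq D(X_i|K_i).$$
Induction gives $D(X_L|K_L)\subseteq w(\ker x^2)$. If $d$ fails, then $X_L$ is not a function of $K_L$, so this space is non-zero. Lemma 4.3 now gives $\dim V>4^j$.

For the third claim, take the operator system and the vector $v$ from Lemma 4.3(2), and give $F_0$ its standard values. Put $v_0=v$ and $v_i=\phi_iv_{i-1}$. These vectors are non-zero because $v_L=wv\ne0$. Let $W$ be their span, and choose a complement $W'$. Write $X_s=X_s^W+Z_s$ with $X_s^W\in W$ and $Z_s\in W'$. Let $\sigma_i$ be the class of $(X_{i-1}^W,X_i^W)$ in
$$W^2/\langle(v_{i-1},v_i)\rangle.$$

We distribute these classes by additive secret sharing (see Ito et al. [14]). Independently for each $i\le L$, give the members of $K_i$ uniformly random shares whose sum is $\sigma_i$. A variable in $A$ consists of all its shares together with $Z=(Z_0,Z_1,Z_2)$.

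An incomplete set of shares is uniform whatever the secret is. Hence, for non-empty $K\subseteq A$, the law of $(X_0,X_1,X_2)$ given $K$ equals its law given $Z$ and those $\sigma_i$ with $K_i\subseteq K$. By Lemma 4.6, we obtain two facts.

- Given $K_i$, the pair $(X_{i-1},X_i)$ is uniform on a coset of $\langle(v_{i-1},v_i)\rangle$ and is independent of $X_{i+1}$. Since $v_i=\phi_iv_{i-1}$ and $x^2v_0=0$, this proves (2) and (4). Since $v_{L-1},v_L\ne0$, the statement $d$ fails.
- Given $K_i\cup K_{i+1}$, the triple $(X_{i-1},X_i,X_{i+1})$ is uniform on a coset of $\langle(v_{i-1},v_i,v_{i+1})\rangle$, because $v_i\neq0$. So $X_i$ is uniform on the same coset of $\langle v_i\rangle$ as it is given $K_{i+1}$ alone. This proves (3).

It remains to bound the sizes. For $j\ge5$, Lemma 4.3 gives $4^j<\beta=\dim V\le\frac32\,4^j$. We have $\dim W\le L+1$ and $L\le2j+1$. So the number of bits in any variable is at most
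$$3\beta+2L(L+1)\le\tfrac92\,4^j+2(2j+1)(2j+2)\le5\cdot4^j.\qquad\square$$

### 4.5 Proof of the Lower Bounds

Let $n$ be large, and put $m=\lfloor n-9\log n\rfloor$ and $M=\exp_2(m-2)$.

**Proposition 4.8.** *Let $k=\min_ik_i\ge2$, and let $j$ be the integer with $5\cdot4^j\le\log k<20\cdot4^j$. Suppose that $j\le M$, or that $j=2^J$ for an integer $J$ with $1\le J\le M$. Then there are $\mathcal C,d,d'$ over $S$ such that $\mathcal C\models_{\mathbf k}\{d,d'\}$, while neither statement is implied by itself.*

*Proof.* First let $j\ge5$. Apply Lemma 4.3, with $J=j$ in the case $j\le M$. The word has length at most $2(2^{m-2}+1)+1\le2^m$, so Proposition 4.7 applies. Put $t=\lfloor(\log k)/\beta\rfloor$. Then $3\le t<20$, and
$$t\beta\le\log k<(t+1)\beta\le\tfrac43t\cdot\tfrac32\,4^j=2t\,4^j.\tag{5}$$

Form a block $F$ by adding to $F_0$ variables $Y_s,T_s$ for $1\le s\le t$. Take one more variable $z$ outside the block. Add to $\Sigma_w$ the constraints
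$$I(X_0,T_s|\emptyset),\qquad Y_sT_s\to X_0,\qquad z\to Y_s\qquad(1\le s\le t).$$
Given any value of $T_s$, the variable $X_0$ still takes all its values and is a function of $Y_s$. So $Y_s$ takes at least as many values as $X_0$.

Take a second copy $F'$ of the block, with its constraints and its statement $d'$, but with the same $A$ and $z$. Require the $2t$ variables $Y_s,Y'_s$ to be mutually independent. Convert all constraints to a set $\mathcal C$ by Lemma 4.1, applied to $F\cup F'$.

This uses $m+8\log m+O(1)\le n$ variables. Identify them with members of $S$ so that $z$ has domain size $k$. Unused variables will be constant.

Now extend the model of Proposition 4.7(3). Let the $Y_s$ be fresh independent uniform elements of $\mathbb F_2^\beta$, let $T_s=X_0+Y_s$ and $z=(Y_1,\dots,Y_t)$, and let $F'$ be constant. All constraints hold and $d$ fails. By (5) and the choice of $j$, no variable takes more than $k$ values. Lemma 4.1(1) gives $\mathcal C\not\models_{\mathbf k}d$. By symmetry, $\mathcal C\not\models_{\mathbf k}d'$.

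Suppose that a model of $\mathcal C$ in $\mathcal P_{\mathbf k}$ violates both statements. Lemma 4.1(2) turns it into a model of the constraints that violates both and has the same $z$. By Proposition 4.7(2), the variable $z$ then determines $2t$ independent variables with at least $2^{4^j}$ values each. By (5), it takes more than $k$ values, a contradiction.

If $j<5$, then $k$ is bounded by an absolute constant. Use the same construction with $A=\emptyset$, with $\{X_0,X_1\}$ in place of $F_0$, with no constraints in place of $\Sigma_w$, and with $d=I(X_0,X_1|\emptyset)$ and $t=\lfloor\log k\rfloor$. A violation of $d$ forces $X_0$ to take at least two values, and a fair bit $X_0=X_1$ violates $d$. The inequalities $2^t\le k<2^{2t}$ replace (5). □

*Proof of Theorem 3.1.* If $k\le\exp_4(n-10\log n)$, then
$$j\le\log\log k\le\exp_2(n-10\log n)\le M.$$
Proposition 4.8 gives part (2). By Lemma 2.3, this gives the lower bound in part (1).

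For part (3), consider the sizes
$$a_J=2^{5\cdot4^{2^J}}\qquad(1\le J\le M).$$
None is perfect, by Proposition 4.8. We obtain $a_{J+1}$ from $a_J$ by squaring $2^{J+1}$ times. So for $\log N\le J<M$, Proposition 3.2 gives a perfect size strictly between $a_J$ and $a_{J+1}$. Hence
$$\nu(n)\ge M-\log N\ge\exp_2(n-10\log n)$$
for large $n$. The upper bounds were proved in Section 3. □

## 5 The Last Size Without Perfect Models

Let $\kappa^*(n)$ be the least size from which on all sizes are perfect for $n$ variables. It exists by Proposition 3.2. We will show that, unlike $\kappa(n)$, it has no effective bound.

**Theorem 5.1.** *No computable function bounds $\kappa^*$ from above.*

*Proof.* Let $\rho(n)$ be the least $k$ such that $\mathcal S_k$ contains the structures of all finite-valued measures on $n$ variables. Implication between CI statements is decidable for given domain sizes (Niepert [1, Theorem 3.2]) and undecidable for arbitrary finite domains (Li [7, Theorem 3]). Hence $\rho$ has no computable upper bound. It suffices to show, for $n\ge2$, that $k=\rho(n)\geq2$ is not perfect for $n^2+4n$ variables.

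Choose $P\in\mathcal P_k$ with $\mathcal I(P)\notin\mathcal S_{k-1}$. Take two copies $S,S'$ of its variables, and a variable $z_{ab}$ for each $a\in S$ and $b\in S'$. Impose $\mathcal I(P)$ on both copies, together with $I(S,S'|\emptyset)$ and all dependencies $z_{ab}\to a$ and $z_{ab}\to b$. Lemma 4.1 gives a set $\mathcal C$ over $n^2+4n$ variables. Let $\mathcal D$ consist of both copies of all statements that $P$ violates.

No single member of $\mathcal D$ is implied. To see this, give the relevant copy the law $P$, make the other copy constant, and set $z_{ab}=(a,b)$.

Suppose that a model of $\mathcal C$ violates all of $\mathcal D$, and apply Lemma 4.1(2). Both copies then have structure exactly $\mathcal I(P)$. So some $a\in S$ and some $b\in S'$ each take at least $k$ values. They are independent, and therefore $z_{ab}$ takes at least $k^2>k$ values. Thus $\mathcal C\models_k\mathcal D$, and $k$ is not perfect. □

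## 6 Conclusion

We asked when fixed domains permit a disjunctive implication to be decided one consequence at a time. This first happens at a size that is quadruply exponential in $n+O(\log n)$. It then fails and recovers doubly exponentially often, and its last failure has no computable bound. In particular, for many variables and any realistic domain size, a consistency test must treat the dependence statements jointly, even if there are only two.

Our lower bounds use measures with zero probabilities. Proposition 3.2 also holds for strictly positive measures, since products preserve positivity and a domain can be enlarged by splitting a value at random. We leave open whether it is equally tight for that class.

## References

[1] M. Niepert. Logical inference algorithms and matrix representations for probabilistic conditional independence. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2621.

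[2] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *The Annals of Statistics*, 21(4):2001–2021, 1993.

[3] R. Fagin. Horn clauses and database dependencies. *Journal of the ACM*, 29(4):952–985, 1982.

[4] M. Niepert, D. Van Gucht, and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *Int. J. Approx. Reasoning*, 51(5):531–543, 2010.

[5] Y. M. Chee, H. Zhang, and X. Zhang. Complexity of dependencies in bounded domains, Armstrong codes, and generalizations. arXiv:1906.06070.

[6] M. Makowski. On the complexity of the conditional independence implication problem with bounded cardinalities. arXiv:2408.02550, 2024.

[7] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023. Numbering as in arXiv:2205.11461.

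[8] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[9] C. Herrmann. On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation*, 122(2):221–235, 1995.

[10] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[11] A. Borodin. Computational complexity and the existence of complexity gaps. *Journal of the ACM*, 19(1):158–174, 1972.

[12] G. Baumslag and D. Solitar. Some two-generator one-relator non-Hopfian groups. *Bulletin of the AMS*, 68:199–201, 1962.

[13] W. H. Kautz. Unit-distance error-checking codes. *IRE Transactions on Electronic Computers*, EC-7:179–180, 1958.

[14] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *Proceedings of IEEE Globecom*, pages 99–102, 1987.
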